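# A Constant-Memory Barzilai–Borwein-Like Method and Its Near-Optimal Complexity for Symmetric Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Dai, Al-Baali and Yang proposed the stepsize $\operatorname{sign}(\mathbf s^T\mathbf y)\|\mathbf s\|/\|\mathbf y\|$ for symmetric linear systems and asked whether more efficient gradient stepsizes exist. We apply their formula to higher-order differences of the iterates. The resulting gradient method is deterministic, needs no spectral information, and stores only the vectors of the Barzilai–Borwein method and a fixed number of scalars. Suppose that the eigenvalues, of either sign, lie in a finite union $K\not\ni0$ of intervals of relative length at least $\delta$. Let $\kappa$ be the condition number of $K$ and $\gamma(K)$ its Green function at the origin. We prove that, in exact arithmetic and for any $\tau\in(0,1)$, the method reduces the residual by a factor $\varepsilon$ within $[(1+\tau)\log(1/\varepsilon)+C_{\delta,\tau}\operatorname{polylog}(2\kappa)]/\gamma(K)$ iterations, in every dimension and from every starting point. Every Krylov method, including MINRES, needs $\log(1/\varepsilon)/\gamma(K)$ iterations in the worst case.

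**Keywords** Symmetric indefinite system • Barzilai–Borwein method • Iteration complexity • MINRES • Leja points • Green function

## 1 Introduction

Consider the linear system

$$A\mathbf x=\mathbf b, \tag{1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric and nonsingular but may be indefinite. With $\mathbf g_k=A\mathbf x_k-\mathbf b$, a gradient method for (1) has the form

$$\mathbf x_{k+1}=\mathbf x_k-\alpha_k\mathbf g_k. \tag{2}$$

From the pair $\mathbf s=\mathbf x_k-\mathbf x_{k-1}$, $\mathbf y=\mathbf g_k-\mathbf g_{k-1}$, Barzilai and Borwein (BB) [2] formed the stepsizes

$$\alpha^{BB1}=\frac{\mathbf s^T\mathbf s}{\mathbf s^T\mathbf y},\qquad \alpha^{BB2}=\frac{\mathbf s^T\mathbf y}{\mathbf y^T\mathbf y}. \tag{3}$$

Dai, Al-Baali and Yang [6] studied the geometric mean of these two values. They obtained an $R$-superlinear convergence result for two-dimensional definite problems under a condition on the starting points. For indefinite systems they introduced

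$$\alpha=\operatorname{sign}(\mathbf s^T\mathbf y)\frac{\|\mathbf s\|}{\|\mathbf y\|},\qquad \operatorname{sign}(0)=1, \tag{4}$$

and argued from experiments that it captures the moduli of the eigenvalues better than (3). They asked whether still more efficient gradient stepsizes exist for (1).

There is a classical limit to the efficiency that can be hoped for. Let $S\subset\mathbb C\setminus\{0\}$ be a compact set with connected complement and finitely many components, none of them a point. Let $G_S$ be its Green function with pole at infinity, extended by zero on $S$, and put $\gamma(S)=G_S(0)$. The Bernstein–Walsh inequality [20] gives

$$\max_S|q|\ge e^{-k\gamma(S)}\quad\text{whenever }\deg q\le k\text{ and }q(0)=1. \tag{5}$$

Every Krylov method, including (2) and MINRES [19], has $\mathbf g_k=q(A)\mathbf g_0$ for such a polynomial $q$. Consequently, if $K$ is a union of real intervals, no such method can guarantee $\|\mathbf g_k\|\le\varepsilon\|\mathbf g_0\|$ for all problems with spectrum in $K$ unless

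$$k\ge\frac{\log(1/\varepsilon)}{\gamma(K)}. \tag{6}$$

See [10, 14] and Section 3.2.

The BB method stays far from (6). It converges for definite systems (Raydan [21]), and does so $R$-linearly (Dai and Liao [8]). However, Yang and Yuan [25] showed that its worst asymptotic factor equals that of steepest descent. Li, Jiang and Hong [17] found open sets of problems on which it is not superlinear, in each dimension $n\ge4$.

If $K$ is known, optimal rates can be reached with stepsizes taken from extremal polynomials [9, 13, 26] or from Leja points [22]. Signed Chebyshev steps also appear in min-max problems [23]. If $K$ is unknown, one may estimate enclosing intervals during the iteration. Calvetti and Reichel [4] do this for indefinite systems. Zhigljavsky, Pronzato and Bukina [27] attain the asymptotic Chebyshev factor in this way for definite systems. Other methods use Ritz values [11, 15] or amount to restarted MINRES [24]. We know of no result in this literature that brings a gradient method with bounded memory close to (6) after finitely many steps when the number and position of the spectral gaps are unknown.

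This paper gives such a result. For $0<\delta\le\frac12$, call $K\subset\mathbb R\setminus\{0\}$ *$\delta$-thick* if it is a finite union of compact intervals $I$ with $|I|\ge\delta\max_I|\lambda|$. Let $\kappa=\max_K|\lambda|/\min_K|\lambda|$. We construct one deterministic stepsize rule, with no problem-dependent parameter and a fixed number of stored scalars, that has the following property in exact arithmetic. For every $\delta$-thick $K$ containing the spectrum and all $\tau,\varepsilon\in(0,1)$, it gives $\|\mathbf g_k\|\le\varepsilon\|\mathbf g_0\|$ whenever

$$k\ge\frac{(1+\tau)\log(1/\varepsilon)+C_{\delta,\tau}\log^{\sigma}(2\kappa)}{\gamma(K)}. \tag{7}$$

Here $\sigma=30$. A simpler version, which stores polylogarithmically many scalars, has $\sigma=9$. Thus a single rule matches (6) on all these sets, with a leading constant arbitrarily close to one and an additive polylogarithmic term in the numerator.

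The rule keeps a stepsize fixed for a cycle and evaluates (4) on higher differences of the iterates. Several of its ingredients are known. Retarded stepsizes involving powers of $A$ occur in [12], and adaptive cycle lengths occur in [7]. Stepping on an eigenvalue revealed by a power iteration goes back to Lyusternik [18]; see also [5]. Our central estimate adapts an argument of Andrievskii and Nazarov [1] for Leja points [16].

Section 2 defines the method and bounds its residual for an arbitrary spectrum. Section 3 converts this bound into (7) and discusses examples. The last section contains concluding remarks.

## 2 Analysis of the New Method for Solving (1)

### 2.1 The Stepsize and Its Basic Properties

Let $\Lambda$ be the spectrum of $A$. Assume that $0<a\le|\lambda|\le L$ on $\Lambda$, and put $\kappa=L/a$. These numbers enter only the analysis. The letter $C$ denotes positive absolute constants, which may change from line to line. If a gradient vanishes, the method stops and our residual bounds are trivial from then on. We therefore consider only nonzero gradients.

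Let $\Delta$ denote the forward difference in the iteration index. Suppose that steps $t,\dots,t+j$ use the same stepsize $\alpha$, and define

$$\alpha(j,t)=\operatorname{sign}(\mathbf s^T\mathbf y)\frac{\|\mathbf s\|}{\|\mathbf y\|},\qquad \mathbf s=\Delta^{j+1}\mathbf x_t,\quad \mathbf y=\Delta^{j+1}\mathbf g_t. \tag{8}$$

For $j=0$ this is (4). Since $\mathbf s=-\alpha(-\alpha A)^j\mathbf g_t$ and $\mathbf y=A\mathbf s$, we have

$$\alpha(j,t)=\frac{\operatorname{sign}(\mathbf w^TA\mathbf w)}{\|A\mathbf w\|},\qquad \mathbf w=\frac{A^j\mathbf g_t}{\|A^j\mathbf g_t\|}. \tag{9}$$

Fix tolerances $\frac1{200}\ge\eta_0\ge\eta_1\ge\dots>0$. The iteration (2) is divided into *cycles* of constant stepsize. The first cycle uses $\alpha_0=\|\mathbf g_0\|/\|A\mathbf g_0\|$. A *trial* $(j,t)$ uses steps $t,\dots,t+j+1$ of the current cycle and is evaluated at iteration $k=t+j+2$. It succeeds if

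$$\alpha(j,t)^2\le(1+\eta_k^2)\,\alpha(j+1,t)^2,\quad\text{that is,}\quad \|A^2\mathbf w\|^2\le(1+\eta_k^2)\|A\mathbf w\|^4. \tag{10}$$

At the first success, a new cycle starts with $\alpha_k=\alpha(j,t)$. We consider two ways of scheduling the trials.

**Rule I.** In a cycle starting at iteration $c$, perform the trials $(0,c),(1,c),(2,c),\dots$

**Rule II.** Divide the cycle into consecutive stages $m=1,2,4,\dots$ Stage $m$ consists of $m(m^2+1)$ consecutive blocks of $m+1$ steps, numbered $i=0,1,\dots$ If block $i$ starts at iteration $t$, perform the trial $(i\bmod m,\,t)$.

Both rules need one product with $A$ and two inner products per iteration. Indeed, put $\mu_{2i}=\mathbf g_{t+i}^T\mathbf g_{t+i}$ and $\mu_{2i+1}=\mathbf g_{t+i}^T\mathbf g_{t+i+1}$. Then $\mu_i=\mathbf g_t^T(I-\alpha A)^i\mathbf g_t$, so

$$\alpha^r\,\mathbf g_t^TA^r\mathbf g_t=\sum_{i=0}^r(-1)^i\binom ri\mu_i. \tag{11}$$

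The trial $(j,t)$ requires (11) only for $r=2j,\,2j+1,\,2j+2,\,2j+4$. Rule I stores the numbers $\mu_i$ of the current cycle. Under Rule II the trials do not overlap, so it suffices to keep the stepsize, four running sums, four recursively updated binomial coefficients and a few counters.

Write $\beta_t=1/\alpha_t$. By (9), $a\le|\beta_t|\le L$. For $\lambda\in\Lambda$, let $p_t(\lambda)$ be the squared norm of the projection of $\mathbf g_t/\|\mathbf g_t\|$ onto the eigenspace of $\lambda$. Thus $p_t$ is a probability distribution on $\Lambda$.

**Lemma 2.1** *Suppose that the trial $(j,t)$ succeeds with a tolerance at most $\eta\le1$, and let $\beta=1/\alpha(j,t)$. Then*

$$p_t\{\lambda:|\lambda-\beta|\le\eta|\beta|\}\ge\tfrac19\kappa^{-2j}.$$

*Proof.* Let $\mathbb E$ denote averaging with the spectral weights of $\mathbf w$, and put $X=\lambda/\beta$. By (9) and (10),

$$\mathbb EX\ge0,\qquad \mathbb EX^2=1,\qquad \mathbb E(X^2-1)^2\le\eta^2.$$

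Hence $\mathbb E(1+X)^2\ge2$. The set $|X-1|>\eta$ contributes at most $\eta^{-2}\mathbb E(X^2-1)^2\le1$ to this mean. On its complement $(1+X)^2\le9$, so the complement has weight at least $\frac19$. Finally, each spectral weight of $\mathbf w$ is at most $\kappa^{2j}p_t(\lambda)$. □

For $k\ge1$ put $\ell_k=\log(2\kappa k/\eta_k)$.

**Lemma 2.2** *Each cycle contains at most $M_k$ of the steps $0,\dots,k-1$, where*

$$M_k=C\ell_k/\eta_k^2\quad\text{for Rule I},\qquad M_k=C(\ell_k/\eta_k^2)^4\quad\text{for Rule II}. \tag{12}$$

*Proof.* Write $\eta=\eta_k$ and $\ell=\ell_k$. A failed trial satisfies

$$\log|\alpha(j,t)|-\log|\alpha(j+1,t)|>\tfrac12\log(1+\eta^2)\ge\eta^2/3.$$

Under Rule I these inequalities telescope. Hence a cycle has at most $3\eta^{-2}\log\kappa$ failures.

For Rule II, suppose that all trials of stage $m$ have failed before iteration $k$. Let $t_i$ be the start of block $i$, and define

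$$F_j(i)=\log\|A^j\mathbf g_{t_i}\|,\qquad R_j(i)=F_{j+1}(i)-F_j(i),\qquad D_j(i)=F_j(i)-F_j(i-1).$$

Note that $\log a\le R_j(i)\le\log L$.

We first bound the variation of $D_j$. Within the cycle, the ratio $\|A^j\mathbf g_{t+1}\|/\|A^j\mathbf g_t\|$ is at most $2\kappa$. By the Cauchy–Schwarz inequality it is nondecreasing in $t$. Let $\alpha=1/\beta$ be the current stepsize. For $j<m$, the failure of the trial $(j,t_j)$ gives

$$\eta^2a^4<\|A^2\mathbf w\|^2-\|A\mathbf w\|^4\le\|(A^2-\beta^2I)\mathbf w\|^2\le4L^4\|(I-\alpha A)\mathbf w\|^2.$$

Thus for $t\ge t_{m-1}$ the ratio is at least $\eta/(2\kappa^2)$ when $j<m$, and consequently at least $\eta/(2\kappa^3)$ when $j=m$. It follows that, for $j\le m$, the sequence $D_j(i)$, $m\le i<m^3+m$, is nondecreasing. Its total increase is at most $(m+1)\log(4\kappa^4/\eta)\le8m\ell$.

Now add the inequalities $R_{j+1}(lm+j)-R_j(lm+j)>\eta^2/3$ over $0\le j<m$ and $1\le l\le m^2$. Regrouping the terms for each $l$, and using $R_j(i)-R_j(i-1)=(D_{j+1}-D_j)(i)$, we get

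$$\frac{m^3\eta^2}{3}\le m^2\log\kappa+\sum_{j=1}^{m-1}\left|\sum_{l=1}^{m^2}(D_{j+1}-D_j)(lm+j)\right|. \tag{13}$$

In an inner sum, replace each value of $D_j$ and $D_{j+1}$ by its average over $lm\le i<(l+1)m$. By monotonicity this changes the sum by at most $16m\ell$. The averaged sum telescopes to $m^{-1}$ times a difference of two values of $R_j$. Each inner sum therefore has modulus at most $17m\ell$, and (13) yields $m\le54\ell/\eta^2$.

So the cycle enters no stage with $m>108\ell/\eta^2$. Since stage $m$ has at most $4m^4$ steps, (12) follows. □

### 2.2 A Residual Bound for an Arbitrary Spectrum

Fix $c<k$, where $c$ is the start of a cycle. In this subsection we write $M=M_k$, $\ell=\ell_k$ and $\eta=\eta_c$. Define

$$h_t=\log\|\mathbf g_t\|+\sum_{l<t}\log|\beta_l|,\qquad W(s,t,\lambda)=h_s-h_t+\sum_{l=s}^{t-1}\log|\lambda-\beta_l|.$$

Since $\mathbf g_{l+1}=(I-A/\beta_l)\mathbf g_l$, we have

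$$p_t(\lambda)=e^{2W(s,t,\lambda)}p_s(\lambda),\qquad s\le t. \tag{14}$$

Put $B=\log(4\sqrt k\,\kappa^M)$, so that $B\le CM\ell$. We call $\lambda\in\Lambda$ *prominent at time* $t\in[c,k]$ if $W(s,t,\lambda)\ge-B$ for all $c\le s\le t$.

**Lemma 2.3** *At every time $t\in[c,k]$ some eigenvalue is prominent. Moreover, suppose that step $t\in[c,k-1]$ lies outside the cycle starting at $c$. Then some eigenvalue $\xi$ with $|\xi-\beta_t|\le\eta|\beta_t|$ is prominent at a time $t'$ with $\max\{c,t-2M\}\le t'\le t$.*

*Proof.* By (14), for fixed $s<t$ the eigenvalues with $W(s,t,\lambda)<-B$ have $p_t$-weight at most $e^{-2B}$. Hence the eigenvalues that are not prominent at time $t$ have total weight at most $ke^{-2B}=\kappa^{-2M}/16$. This proves the first assertion.

For the second, $\beta_t$ was produced by a trial $(j,t')$ of the preceding cycle, with tolerance at most $\eta$. We have $t'\ge c$, and Lemma 2.2 gives $j\le M$ and $t'\ge t-2M$. The set in Lemma 2.1 has $p_{t'}$-weight at least $\kappa^{-2M}/9$, so it contains a prominent eigenvalue. □

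The next lemma is the main step. The backward passage with two weighted reference points, which are moved only when they can be moved substantially, follows the idea of [1]. Here it must accommodate repeated and inexact nodes as well as unknown spectral weights.

**Lemma 2.4** *Let $x\in[-2L,2L]$ and $d=\eta\max\{|x|,a\}$. Then*

$$h_k-h_c\le\sum_{t=c}^{k-1}\log\max\{|\beta_t-x|,35d\}+\mathcal E_k,\qquad \mathcal E_k=CM_k\ell_k^2. \tag{15}$$

*Proof.* We run through the times $t=k,k-1,\dots,c$ and maintain two endpoints $x-u$ and $x+v$, starting from $u=v=\infty$.

At time $t$, let $\xi$ be the smallest prominent eigenvalue with $\xi\ge x$, if there is one. If $v>d$ and $\xi-x\le0.9v$, replace $v$ by $\xi-x$ and label this endpoint with the time $t$. Treat $u$ in the same way, using the largest prominent eigenvalue below $x$. Denote the resulting values by $u_t$ and $v_t$.

Then $u_t>0$, and $\min\{u_t,v_t\}\le3L$ by Lemma 2.3. Since $d\ge\eta_ka$, the total number $Q$ of replacements is at most $C\ell$. Moreover, every $\xi$ that is prominent at time $t$ satisfies

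$$v_t\le\max\{d,\tfrac{10}9(\xi-x)\}\ \text{ if }\xi\ge x,\qquad u_t\le\max\{d,\tfrac{10}9(x-\xi)\}\ \text{ if }\xi<x. \tag{16}$$

Give the endpoint $x+v$ the weight $u/(u+v)$, and give $x-u$ the weight $v/(u+v)$. If one endpoint is infinite, omit it and give the other weight one. Let $\Phi_t$ be the weighted mean of $W(t,t_\xi,\xi)$ over the endpoints $\xi$ at time $t$, where $t_\xi\ge t$ is the label of $\xi$. Each of these values is at least $-B$, and $\Phi_k=0$.

In passing from $t+1$ to $t$, the mean first changes by $h_t-h_{t+1}+e_t$. Here $e_t$ is the weighted mean of $\log|\xi-\beta_t|$ over the endpoints at time $t+1$. A replacement then sets the value at the replaced endpoint to zero and does not increase the weight of the other endpoint. It therefore raises the mean by at most $B$. Summing and using $\Phi_c\ge-B$, we obtain

$$h_k-h_c\le\sum_{t=c}^{k-1}e_t+(Q+1)B. \tag{17}$$

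To estimate $e_t$, write $y=\beta_t-x$, $u=u_{t+1}$ and $v=v_{t+1}$. Concavity of the logarithm gives

$$e_t\le\log\big(|y|+2\min\{u,v\}\big). \tag{18}$$

We also have

$$e_t\le\log|y|\quad\text{if } y>0,\ v\le\tfrac54y,\quad\text{or if } y<0,\ u\le\tfrac54|y|. \tag{19}$$

To see this in the first case, put $r=v/y\in[0,\frac54]$. On this interval $|1-r|e^r\le1$. If $u=\infty$, then $e_t-\log y=\log|1-r|\le0$. Otherwise

$$e_t-\log y=\frac{u}{u+v}\log|1-r|+\frac{v}{u+v}\log\Big(1+\frac uy\Big)\le\frac{u}{u+v}\big(\log|1-r|+r\big)\le0.$$

The second case is symmetric.

Call step $t$ *ordinary* if it lies outside the cycle starting at $c$ and no replacement occurs at a time in $[t-2M,t]$. For an ordinary step take $\xi$ and $t'$ from Lemma 2.3. Then $(u,v)=(u_{t'},v_{t'})$, so (16) applies to $\xi$. Also,

$$|\xi-\beta_t|\le\eta(|x|+|y|)\le d+|y|/200.$$

There are two cases.

- If $|y|\ge10d$, then $|\xi-\beta_t|\le|y|/8$. So $\xi$ and $\beta_t$ lie on the same side of $x$, and $|\xi-x|\le\frac98|y|$. By (16) and (19), $e_t\le\log|y|$.
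- If $|y|<10d$, then $|\xi-x|\le11.05d$. By (16), $\min\{u,v\}\le12.5d$, and (18) gives $e_t\le\log(35d)$.

At most $M+(2M+1)Q$ steps are not ordinary. For each of them, (18) gives

$$e_t\le\log(|y|+6L)\le\log\max\{|y|,35d\}+C\ell.$$

Substituting these estimates into (17) proves (15). □

For a compact set $K\subset\mathbb R\setminus\{0\}$ and $0<\theta\le\frac14$, define

$$K_\theta=\{z\in\mathbb C:|z-\lambda|\le\theta|\lambda|\text{ for some }\lambda\in K\}. \tag{20}$$

This set is compact, avoids the origin, and has finitely many components, each containing a disk. Every point outside it is joined to infinity by a vertical ray that avoids it. Hence $\gamma(K_\theta)$ is defined.

**Theorem 2.5** *Consider Rule I or Rule II for any symmetric nonsingular $A$ and any starting point. If a cycle starts at $c$ and $k>c$, then*

$$\|\mathbf g_k\|\le e^{\mathcal E_k}\|\mathbf g_c\|. \tag{21}$$

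*If in addition $c>0$, then with $\theta=50\eta_c$,*

$$\|\mathbf g_k\|\le\exp\big(\mathcal E_k-(k-c)\gamma(\Lambda_\theta)\big)\|\mathbf g_c\|. \tag{22}$$

*Proof.* Taking $x=0$ in (15) gives (21), because $35\eta a\le|\beta_t|$.

Let $c>0$ and $c\le t<k$. By Lemma 2.1 there is an eigenvalue $\lambda$ with $|\beta_t-\lambda|\le\eta|\beta_t|\le2\eta|\lambda|$. In particular, $\beta_t$ is an interior point of $\Lambda_\theta$. Let $z\in\partial\Lambda_\theta$ and $x=\operatorname{Re}z$. Since $|z-\lambda|\ge\theta|\lambda|$ and $\theta\le\frac14$, we have

$$|z-\beta_t|\ge\frac{24}{25}|z-\lambda|,\qquad \max\{|x|,a\}\le|\lambda|+|z-\lambda|\le\frac{|z-\lambda|}{40\eta}.$$

Thus $|z-\beta_t|\ge\max\{|\beta_t-x|,35d\}$, with $d$ as in Lemma 2.4.

Now consider

$$U(z)=\sum_{t=c}^{k-1}\log|z-\beta_t|-(k-c)G_{\Lambda_\theta}(z).$$

This function is bounded and harmonic outside $\Lambda_\theta$, and continuous up to the boundary. By (15), $U\ge h_k-h_c-\mathcal E_k$ on the boundary. The minimum principle gives the same inequality at $z=0$, which is (22). □

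### 2.3 Some Discussions

The form of (4) matters in Lemma 2.1. Powers of $A$ separate eigenvalues of different moduli, but they never separate $\lambda$ from $-\lambda$. For $A=\operatorname{diag}(1,-1)$ and $\mathbf g_t=(1,1)^T$, differences of every order give $\mathbf s^T\mathbf y=0$. Then BB1 is undefined and BB2 is zero, whereas (8) is the reciprocal of an eigenvalue. This is one precise sense in which (4) approximates eigenvalues better than (3), as suggested in [6].

Theorem 2.5 makes no assumption on the shape of the spectrum. For a constant tolerance $\eta$, let $c$ be the start of the second cycle. Combining (21), (22) and (5), we obtain for all $k>M_k$

$$\frac{\|\mathbf g_k\|}{\|\mathbf g_0\|}\le e^{2\mathcal E_k}\min_{\deg q\le k-M_k,\ q(0)=1}\ \max_{\Lambda_{50\eta}}|q|.$$

This is the standard MINRES bound on a slightly enlarged spectrum, up to the delay $M_k$ and the factor $e^{2\mathcal E_k}$. For fixed $\eta$, both $M_k$ and $\mathcal E_k$ are polylogarithmic in $\kappa k$.

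The sums (11) suffer from cancellation when $j$ is large. Under Rule I they can be avoided by computing the vectors $A^j\mathbf g_c$ directly. In exact arithmetic this produces the same iterates with constant storage, at the cost of a second product with $A$ per iteration.

## 3 Complexity on Unions of Intervals

### 3.1 Matching the Krylov Lower Bound

To obtain (7), we must compare $\gamma(K_\theta)$ with $\gamma(K)$. Continuity is not enough, because $\gamma(K)$ may be as small as $1/\kappa$ while $\theta$ is only logarithmically small. We need a relative estimate. Below, $C_\delta$ denotes constants depending only on $\delta$. The standard facts on Green functions and harmonic measure that we use can be found in [20].

**Lemma 3.1** *If $K$ is $\delta$-thick and $0<\theta\le\frac14$, then $\gamma(K)\le C_\delta$ and*

$$\gamma(K_\theta)\ge\left[1-C_\delta\sqrt\theta\,\log\Big(2+\frac1{\gamma(K)}\Big)\right]\gamma(K). \tag{23}$$

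*Proof.* Write $G=G_K$ and $\psi(r)=\max_{|z|\le r}G(z)$. Up to a constant, $G$ is an average of the functions $\log|z-\lambda|$ with $\lambda$ real. Hence $G(x+iy)$ is even in $y$ and increases with $|y|$. Harnack's inequality in the upper half-plane therefore gives

$$\psi(8r)\le C\,G(ir),\qquad G(x+iy)\ge\frac{|y|}{2r}G(ir)\quad\text{on }T_r=\{|z|=r\}. \tag{24}$$

Let $\omega_r$ be the harmonic measure of $\{|z|<r\}\setminus K$ at the origin. We use a variant of an argument of Benedicks [3]. The harmonic function $y^2-x^2$ vanishes at the origin and is nonpositive on $K$. Thus $\int_{T_r}(2y^2-r^2)\,d\omega_r\ge0$, which implies

$$\int_{T_r}\frac{|y|}r\,d\omega_r\ge\int_{T_r}\frac{y^2}{r^2}\,d\omega_r\ge\frac12\,\omega_r(T_r).$$

Since $\gamma(K)=\int G\,d\omega_r$, it follows from (24) that

$$\psi(8r)\,\omega_r(T_r)\le C\gamma(K). \tag{25}$$

Call $r=2^j$, $j\in\mathbb Z$, *occupied* if $K_\theta$ contains a point $z$ with $r\le|z|<2r$. Let $J$ be the number of occupied values. For such a point $z$, choose $\lambda\in K$ with $|z-\lambda|\le\theta|\lambda|$. Then $\frac45r\le|\lambda|\le\frac83r$. By thickness, $\lambda$ belongs to an interval $I\subset K\cap[-3r,3r]$ of length $\delta r/2$.

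On $T_{8r}$ we have $G_I\ge G_{[-3r,3r]}\ge1/C$. Since $G$ is subharmonic and vanishes on $I$, the maximum principle gives $G\le C\psi(8r)G_I$ inside $T_{8r}$. The explicit Green function of an interval satisfies $G_I(z)\le2\sqrt{\operatorname{dist}(z,I)/|I|}$. Therefore

$$G(z)\le C_\delta\sqrt\theta\,\psi(8r)\qquad\text{for }z\in K_\theta,\ r\le|z|<2r. \tag{26}$$

Let $\omega$ be the harmonic measure of the complement of $K_\theta$ at the origin. A Brownian path from the origin that first meets $K_\theta$ in $\{|z|\ge r\}$ must leave $\{|z|<r\}\setminus K$ through $T_r$. Hence $\omega\{|z|\ge r\}\le\omega_r(T_r)$. The function $G-G_{K_\theta}$ is bounded and harmonic outside $K_\theta$. Summing over the occupied values and using (25) and (26), we obtain

$$\gamma(K)-\gamma(K_\theta)=\int G\,d\omega\le C_\delta\sqrt\theta\,J\,\gamma(K). \tag{27}$$

It remains to bound $J$. Let $r$ be occupied and take $I$ as above. On $T_{4r}$, the harmonic measure of $I$ in $\{|z|<8r\}\setminus I$ is at least some $c_\delta>0$. Indeed, after scaling to $r=1$, the interval $I$ contains one of finitely many fixed intervals of length $\delta/4$. It follows that $\psi(4r)\le(1-c_\delta)\psi(8r)$. Also, $\psi(8r)\le\max_{T_{8r}}G_I\le C_\delta$.

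Since $\psi$ is nondecreasing, applying these inequalities to all occupied values gives

$$\gamma(K)\le C_\delta(1-c_\delta)^J.$$

Thus $\gamma(K)\le C_\delta$ and $J\le C_\delta\log(2+1/\gamma(K))$. Together with (27), this proves (23). □

We now fix the tolerances, independently of the problem, as

$$\eta_k=\frac1{200\log^3(k+3)}. \tag{28}$$

**Theorem 3.2** *Consider Rule I or Rule II with the tolerances (28), in exact arithmetic, and let $\sigma=9$ or $\sigma=30$, respectively. Let $A$ be symmetric with spectrum in a $\delta$-thick set $K$, and put $\kappa=\max_K|\lambda|/\min_K|\lambda|$. Then, for every starting point and every $k\ge2$,*

$$\|\mathbf g_k\|\le\exp\left[-\Big(1-\frac{C_\delta}{\sqrt{\log k}}\Big)k\gamma(K)+C_\delta\log^\sigma(\kappa k)\right]\|\mathbf g_0\|. \tag{29}$$

*Consequently, for each $\tau\in(0,1)$ there is a constant $C_{\delta,\tau}$ such that $\|\mathbf g_k\|\le\varepsilon\|\mathbf g_0\|$ for all $\varepsilon\in(0,1)$ and all $k$ satisfying (7). The constants do not depend on the dimension or on the number of intervals in $K$.*

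*Proof.* Take $a=\min_K|\lambda|$ and $L=\max_K|\lambda|$, and write $\gamma=\gamma(K)$. By (12), (15) and (28), both $M_k$ and $\mathcal E_k$ are nondecreasing in $k$ and at most $C\log^\sigma(\kappa k)$.

Let $c$ be the first start of a cycle in $[\sqrt k,k)$, or let $c=k$ if there is none. Lemma 2.2 gives $c\le\sqrt k+M_k$. Apply (21) between $0$ and $c$ and, if $c<k$, apply (22) between $c$ and $k$. This yields

$$\log\frac{\|\mathbf g_k\|}{\|\mathbf g_0\|}\le2\mathcal E_k-(k-c)\gamma(\Lambda_\theta),\qquad \theta=50\eta_c\le\frac{C}{\log^3k}. \tag{30}$$

If $k\gamma\le1$, then (29) follows at once. Otherwise $1/\gamma<k$, and since $\Lambda_\theta\subset K_\theta$, Lemma 3.1 gives

$$\gamma(\Lambda_\theta)\ge\gamma(K_\theta)\ge\Big(1-\frac{C_\delta}{\sqrt{\log k}}\Big)\gamma.$$

The same lemma gives $c\gamma\le\sqrt k\,\gamma+C_\delta M_k$. Substituting both estimates into (30) proves (29).

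For the last assertion put $T=k\gamma$. Since $K\subset[-L,-a]\cup[a,L]$, we have

$$\frac1\kappa\le\frac12\log\frac{\kappa+1}{\kappa-1}\le\gamma\le C_\delta.$$

Hence $T/C_\delta\le k\le\kappa T$. For $T\ge2$, it follows that $\log^\sigma(\kappa k)\le C\log^\sigma(2\kappa)+C\log^\sigma T$. Once $T$ exceeds a constant depending only on $\delta$ and $\tau$, the exponent in (29) is therefore at most

$$-\frac T{1+\tau}+C_\delta\log^\sigma(2\kappa).$$

This is at most $\log\varepsilon$ under (7), provided that $C_{\delta,\tau}$ is large enough. □

### 3.2 Some Discussions

We first recall why (6) holds. Let $q^*$ minimize $\max_K|q|$ subject to $\deg q\le k$ and $q(0)=1$. The characterization of best uniform approximations provides at most $k+1$ points of $K$ where $|q^*|$ is maximal, together with positive weights for which $q^*$ is orthogonal to $\lambda,\dots,\lambda^k$. Take these points as the eigenvalues and the weights as the squared components of $\mathbf g_0$. Then $q^*$ minimizes $\|q(A)\mathbf g_0\|$. By (5), every Krylov method has $\|\mathbf g_k\|\ge e^{-k\gamma(K)}\|\mathbf g_0\|$ on this problem. So the leading term of (29) cannot be improved.

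The following three cases have $\delta=\frac12$ when $\kappa\ge2$. The method is the same in each, and the implied constants may depend on $\tau$.

1. **Definite systems.** For $K=[1,\kappa]$ we have $\gamma(K)=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ge2/\sqrt\kappa$. The iteration count is at most
$$\tfrac{1+\tau}2\sqrt\kappa\log(1/\varepsilon)+O(\sqrt\kappa\log^\sigma\kappa).$$

2. **General symmetric systems.** For $K=[-\kappa,-1]\cup[1,\kappa]$ we have $\gamma(K)\ge1/\kappa$. The count is at most
$$(1+\tau)\kappa\log(1/\varepsilon)+O(\kappa\log^\sigma\kappa).$$
This class contains the test matrices $\operatorname{diag}((-1)^ii)$ of [6], with $\kappa=n$.

3. **Separated clusters.** Let $K=[-2,-1]\cup[\kappa/2,\kappa]$ and $j=\lceil\log_2(2\kappa)\rceil$. For large $\kappa$, the polynomial $(1+2\lambda/3)(1-\lambda/\kappa)^j$ has modulus at most $\frac12$ on $K$. By (5), $\gamma(K)\ge(\log2)/(j+1)$. The count is therefore
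$$O\big(\log\kappa\,\log(1/\varepsilon)+\log^{\sigma+1}\kappa\big).$$

Some thickness condition is needed for a bound of the form (7). If the intervals of $K$ shrink to points, then $\gamma(K)\to\infty$, but the number of MINRES iterations does not tend to zero.

The inequality (30), however, does not use thickness. Applying (5) to $\prod_{\lambda\in\Lambda}(1-z/\lambda)$ shows that $\gamma(\Lambda_\theta)\to\infty$ as $\theta\to0$. Since $c$ and $\mathcal E_k$ are $o(k)$, (30) gives $\|\mathbf g_k\|^{1/k}\to0$. With the tolerances (28), both rules therefore terminate or converge $R$-superlinearly for every symmetric nonsingular matrix and every starting point.

## 4 Concluding Remarks

We have shown that the signed stepsize (4), evaluated on higher differences and held fixed over suitable cycles, gives a gradient method with nearly the worst-case complexity of MINRES. The result holds on every $\delta$-thick spectral set, for definite and indefinite systems alike. The method need not know the set, and under Rule II it stores only a fixed number of scalars. In terms of worst-case iteration counts on such sets, this answers the efficiency question of [6] up to the factor $1+\tau$ and the polylogarithmic term in (7).

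These are theoretical results. They assume exact arithmetic, the constants and the exponent $\sigma$ are large, and we report no experiments. They also make no claim about the unmodified iteration (4). It remains to determine how far $\sigma$ can be reduced, and whether comparable bounds hold in finite precision or with differences of bounded order.
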